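\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ob}{\mathbf{o}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Learning with Nonlinear Hypothesis Classes\\ in Hilbert Spaces: Optimal Recovery by Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the hypothesis class is a linear subspace of a Hilbert space, the learning map with smallest worst-case error has a closed form: it fits one hypothesis by least squares and interpolates the residual. In this work, we remove the linearity assumption. The single hypothesis is replaced by a weighted average of $T$ hypotheses, chosen to fit the data while disagreeing away from the data. We first determine the minimal local worst-case error and show that $T$ hypotheses achieve it up to the sharp factor $1+1/T$. We then construct maps that do not depend on the approximation parameter $\epsilon$ and have error at most $[1+(1+1/T)^2(\mu^2-1)]^{1/2}\epsilon$, where $\mu$ measures the compatibility of the class with the observations. This constant is sharp for every $T$. The limiting map is globally optimal for every cone, with the same error $\mu\epsilon$ as in the linear theory, and it reduces to the known formula for subspaces. Sharp results for noise and outliers are also obtained.
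\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that an element $f_0$ of a real Hilbert space $\Hc$ is to be learned from the values
\begin{equation}
y_i=\ell_i(f_0),\qquad i\in[1:m],
\end{equation}
of some fixed linear functionals, for instance point evaluations. Nothing is random. The learner only believes that $f_0$ lies within distance $\epsilon$ of a hypothesis class $V$, and seeks a surrogate whose error is as small as possible in the worst case.

For a linear subspace $V$, this task was settled by Binev et al.~\cite{binev} and by Foucart, Liao, Shahrampour, and Wang~\cite{flsw}. The latter authors computed the local worst-case error of any map in finite dimension \cite[Theorem 1]{flsw} and wrote the optimal map in closed form \cite[Theorem 2]{flsw}. This map does not depend on $\epsilon$, and its global worst-case error is $\mu\epsilon$, where $\mu$ is a compatibility indicator. They left the case of a nonlinear class as a question. Such classes include sparse expansions, low-rank matrices, and neural networks with a linear output layer. These three are nonconvex, but they are \emph{cones}, meaning that $tV=V$ for all $t>0$. Our contributions are as follows:
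\begin{itemize}
\item For nonlinear classes in a Hilbert space of any dimension, we express the local worst-case error of any map, as well as its minimum. A formula of the same shape as in \cite{flsw}, built on $T$ hypotheses, is locally optimal up to the sharp factor $1+1/T$ (Theorem~\ref{local}).
\item Our main result (Theorem~\ref{main}) provides maps $R_1,R_2,\ldots,R_\infty$, independent of $\epsilon$, whose error on every $f_0$ is at most
\[
\sqrt{1+(1+1/T)^2(\mu^2-1)}\;\dist(f_0,V).
\]
The constant is sharp for each finite $T$. For $T=\infty$ it equals $\mu$, which is the best possible constant for each individual class. For a cone, the minimal global worst-case error is exactly $\mu\epsilon$.
\item For a convex class, all these maps coincide and are locally optimal up to the sharp factor $2\mu/(\mu+1)$. For a subspace, they are the map of \cite{flsw} (Theorem~\ref{convex}).
\end{itemize}

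\subsection{Why ensembles?}
Bounds of the form $C\dist(f_0,V)$ for nonlinear classes go by the name of instance optimality. Cohen, Dahmen, and DeVore~\cite{cdd} determined the best $C$ up to a factor two for sparse vectors, and Bourrier et al.~\cite{bourrier} did so for general classes. Closest to our setting, Cohen, Dolbeault, Mula, and Somacal~\cite{cdms} used the indicator \eqref{mu} below and obtained $C=1+2\mu$ for the best-fitting hypothesis. Kirszbraun's theorem \cite{kirszbraun} was used to build decoders in \cite{cdpw}, and that argument would give $C=1+\mu$ here. Minimal worst-case errors over nonlinear models are in general located only up to Jung's factor $\sqrt2$; see \cite{cdmn,ms} for such models. To our knowledge, the exact constants had not been determined.

The leading factor two in $1+2\mu$ turns out to be the cost of committing to one hypothesis. With $T$ hypotheses it becomes exactly $1+1/T$. The existence of a map with $C=\mu$ can also be derived by applying Kirszbraun's theorem to the unobserved part of the hypotheses. The finite formulas need more, namely a version for unequal radii of the core-set theorem of B\u{a}doiu and Clarkson~\cite{bc}.

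\subsection{Noisy observations.}
Much of the work following \cite{flsw} kept the model linear or ellipsoidal and added observation errors \cite{fl1,fl2,fh}, in the line of Melkman and Micchelli~\cite{mm}. We show that, for cones, $R_\infty$ remains globally optimal at every noise level when the noise is measured after orthonormalizing the observations (Theorem~\ref{noise}). The appendix treats outliers, other noise models, and quantities of interest. There, the classical two-point lower bound is shown to be exact in the presence of outliers, and exact up to the sharp factor $\sqrt{3/2}$ under $\ell_2$-bounded noise.

\section{Optimal Recovery Beyond Linear Classes}

This section fixes the framework, isolates a geometric lemma, and applies it first in the local and then in the global setting.

\subsection{The function space.}
The functionals $\ell_i=\langle u_i,\cdot\rangle$ are assumed linearly independent. We write $L=[\ell_1;\ldots;\ell_m]$ and assume that $\ker(L)\ne\{0\}$. Let $\Gb$ be the Gramian of $u_1,\ldots,u_m$ and let $P$ be the orthogonal projector onto $\ker(L)$. For $\yb\in\R^m$, set
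\[
L^\dagger\yb:=\sum_{i=1}^m(\Gb^{-1}\yb)_iu_i,\qquad \|\yb\|_*:=\|L^\dagger\yb\|.
\]
Every $f\in\Hc$ then decomposes as
\begin{equation}\label{split}
f=L^\dagger Lf+Pf,\qquad \|f\|^2=\|Lf\|_*^2+\|Pf\|^2 .
\end{equation}

\subsection{The model set.}
Let $V\subseteq\Hc$ be any nonempty closed set. For $\epsilon>0$, the model set is
\[
\K:=\{f\in\Hc:\dist(f,V)\le\epsilon\}.
\]
The compatibility indicator is
\begin{equation}\label{mu}
\mu:=\sup_{\substack{v,v'\in V\\ v\ne v'}}\frac{\|v-v'\|}{\|L(v-v')\|_*},
\end{equation}
with $\mu=1$ for a singleton. Except in the appendix, we assume that $\mu<\infty$. For a subspace, this is the condition $V\cap\ker(L)=\{0\}$ of \cite{flsw}. In general, it is necessary for any bound $C\dist(f_0,V)$ to hold, as noted after Theorem~\ref{main}. It does not prevent $\vspan(V)$ from having dimension larger than $m$.

By \eqref{split}, $\kappa:=\sqrt{\mu^2-1}$ is the least constant such that
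\begin{equation}\label{lip}
\|P(v-v')\|\le\kappa\|L(v-v')\|_*,\qquad v,v'\in V.
\end{equation}
The sets $\{v\in V:\|\yb-Lv\|_*\le t\}$ are compact, because a sequence in $V$ is Cauchy as soon as its image under $L$ is. In particular, $\dist(f,V)$ is always attained.

\subsection{Worst-case errors.}
The local worst-case error of $g\in\Hc$ at $\yb\in L(\K)$ and the global worst-case error of $R:\R^m\to\Hc$ are
\begin{align*}
{\rm err}^{\rm loc}(\yb,g)&:=\sup\{\|f-g\|:f\in\K,\ Lf=\yb\},\\
{\rm err}^{\rm glo}(R)&:=\sup\{\|f-R(Lf)\|:f\in\K\}.
\end{align*}
Optimality is understood among all maps, with no requirement of linearity or continuity.

\subsection{Ensembles.}
An \emph{ensemble} on a set is a finitely supported probability measure $p$, and its \emph{members} are the points of its support. For a function $z$ with values in a Hilbert space, $\E_pz$ is its mean and
\begin{equation}\label{var}
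\Var_p(z):=\E_p\|z-\E_pz\|^2=\tfrac12\,\E\|z-z'\|^2,
\end{equation}
where $z'$ is an independent copy of $z$. An ensemble on $V$ with members $v_1,\ldots,v_T$ and weights $b_1,\ldots,b_T$ produces the data-consistent predictor
\begin{equation}\label{pred}
f_p(\yb):=L^\dagger\yb+\E_p(Pv)=\sum_{i=1}^ma_iu_i+\sum_{j=1}^Tb_jv_j,
\end{equation}
where $\ab=\Gb^{-1}(\yb-\Cb\bb)$ and $\Cb_{i,j}=\ell_i(v_j)$. Our lower bounds apply more broadly to \emph{$T$-term predictors}, i.e., to all elements of $\vspan\{u_1,\ldots,u_m,v_1,\ldots,v_T\}$ with $v_1,\ldots,v_T\in V$.

The lemma below says that intersecting balls, once inflated by $1+1/T$, meet at an average of $T$ of their centers. Part (a) is the classical core of Kirszbraun's theorem, see \cite{minty}. For equal radii, part (b) is essentially the result of \cite{bc}. For unequal radii, the core-set bound of \cite{ky} depends on the ratio of the radii, which is unbounded in our main application. Inequality \eqref{kt} is a form of the circumradius--inradius inequality of \cite{kt}.

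\begin{lemma}\label{balls}
Consider a nonempty family of closed balls with centers $z_i$ and radii $r_i\ge0$, $i\in I$, in a Hilbert space. For $T\in\{1,2,\ldots,\infty\}$ and an ensemble $p$ on $I$, put
\[
\Psi_T(p):=(1+1/T)\,\E_p(r^2)-\Var_p(z),
\]
and let $\psi:=\inf_p\Psi_\infty(p)$.
\begin{enumerate}
\item[(a)] The balls have a common point if and only if $\psi\ge0$.
\item[(b)] Let $\psi\ge0$ and $T<\infty$. If $p_T$ minimizes $\Psi_T$ among ensembles with at most $T$ members, then
\[
\|z_i-\E_{p_T}z\|\le(1+1/T)\,r_i,\qquad i\in I.
\]
\item[(c)] If $\psi\ge 0$ and such a $p_T$ exists for every finite $T$, then $\E_{p_T}z$ converges to a point $z^\star$, which does not depend on the choice of minimizers and satisfies
\begin{equation}\label{zstar}
\|z_i-z^\star\|^2\le r_i^2-\psi,\qquad i\in I.
\end{equation}
It is the unique minimizer of $c\mapsto\sup_i(\|z_i-c\|^2-r_i^2)$.
\end{enumerate}
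\end{lemma}

\begin{proof}
We rely on the expression
\begin{equation}\label{quad}
\Psi_T(p)=\E_p\big[(1+1/T)r^2-\|z\|^2\big]+\|\E_pz\|^2,
\end{equation}
whose first term is linear in $p$. With $[i]$ denoting the point mass at $i$, it gives, for $t\in[0,1]$,
\begin{multline}\label{mix}
\Psi_T((1-t)p+t[i])=(1-t)\Psi_T(p)\\
+t(1+1/T)r_i^2-t(1-t)\|z_i-\E_pz\|^2 .
\end{multline}

We begin with (a) and (c). If $c$ is a common point, then $\Var_p(z)\le\E_p\|z-c\|^2\le\E_p(r^2)$, so $\psi\ge0$. Conversely, let $\psi\ge0$. Evaluating \eqref{quad} at $(p+p')/2$ shows that
\[
\tfrac14\|\E_pz-\E_{p'}z\|^2\le\tfrac12\big(\Psi_\infty(p)+\Psi_\infty(p')\big)-\psi .
\]
Hence the means converge to one and the same $z^\star$ along all minimizing sequences for $\Psi_\infty$. Passing to the limit in \eqref{mix} yields
\[
\psi\le(1-t)\psi+tr_i^2-t(1-t)\|z_i-z^\star\|^2 .
\]
We subtract $(1-t)\psi$, divide by $t$, and let $t\to0$. This gives \eqref{zstar} and proves (a).

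For any ensemble $p$ and all large $T$, we have $\Psi_\infty(p_T)\le\Psi_T(p_T)\le\Psi_T(p)$, and the last quantity tends to $\Psi_\infty(p)$. So $(p_T)$ is a minimizing sequence and $\E_{p_T}z\to z^\star$. Moreover,
\[
\E_p(\|z-c\|^2-r^2)=\|\E_pz-c\|^2-\Psi_\infty(p).
\]
The supremum in (c) is thus at least $\|z^\star-c\|^2-\psi$, while it is at most $-\psi$ for $c=z^\star$. This proves (c).

Turning to (b), we claim that every ensemble $q$ with at most $T+1$ members satisfies
\begin{equation}\label{delete}
\Psi_T(p_T)\le(1+1/T)\,\Psi_T(q).
\end{equation}
It suffices to treat a $q$ that minimizes $\Psi_T$ among the ensembles supported on a given set of at most $T+1$ points. The condition $\psi\ge0$ implies that
\begin{equation}\label{coerc}
\Psi_T(q)\ge\Var_q(z)/T\ge0,
\end{equation}
so \eqref{delete} is clear if $q$ has at most $T$ members. Otherwise, label its members $0,\ldots,T$, with weights $q_j\in(0,1)$. As $q$ is an interior minimizer of the quadratic \eqref{quad}, every $q'$ supported on these members obeys
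\[
\Psi_T(q')=\Psi_T(q)+\|\E_{q'}z-\E_qz\|^2 .
\]
Deleting member $j$ and renormalizing the weights moves the mean by $d_j:=q_j\|z_j-\E_qz\|/(1-q_j)$. With $d:=\min_jd_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{kt}
\Var_q(z)\ge d^2\sum_{j=0}^T\frac{(1-q_j)^2}{q_j}\ge d^2T^2 .
\end{equation}
Therefore $\Psi_T(p_T)\le\Psi_T(q)+\Var_q(z)/T^2$, and \eqref{delete} follows from \eqref{coerc}.

We finally apply \eqref{delete} to $q=(Tp_T+[i])/(T+1)$. In view of \eqref{mix}, it reads
\[
\Psi_T(p_T)\le\Psi_T(p_T)+\frac{T+1}{T^2}r_i^2-\frac{\|z_i-\E_{p_T}z\|^2}{T+1},
\]
which rearranges to (b).
\end{proof}

\subsection{Local worst-case errors and their minimization.}
For $\yb\in L(\K)$, let $V_\yb:=\{v\in V:\|\yb-Lv\|_*\le\epsilon\}$. On this nonempty compact set, define
\[
s(v):=\big[\epsilon^2-\|\yb-Lv\|_*^2\big]^{1/2}.
\]

\begin{theorem}\label{local}
For every $g\in\Hc$,
\begin{multline}\label{lwce}
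{\rm err}^{\rm loc}(\yb,g)^2=\|\yb-Lg\|_*^2\\
+\max_{v\in V_\yb}\big(\|P(v-g)\|+s(v)\big)^2 .
\end{multline}
The minimal local worst-case error is
\begin{equation}\label{rad}
r^\star=\sup_p\Big\{\E_ps+\big[\Var_p(Pv)-\Var_p(s)\big]_+^{1/2}\Big\},
\end{equation}
where $p$ runs over the ensembles on $V_\yb$. If $p_T$ minimizes
\[
(1+1/T)\,\E_p\big[(r^\star-s)^2\big]-\Var_p(Pv)
\]
among those with at most $T$ members, then
\begin{equation}\label{locT}
{\rm err}^{\rm loc}(\yb,f_{p_T}(\yb))\le(1+1/T)\,r^\star,
\end{equation}
and $f_{p_T}(\yb)$ converges to a locally optimal predictor as $T\to\infty$. For any finite $T$ and any $\mu>1$, no factor below $1+1/T$ is achievable by $T$-term predictors for all cones with indicator $\mu$.
\end{theorem}

\begin{proof}
By \eqref{split}, the $f\in\K$ with $Lf=\yb$ are exactly the elements $L^\dagger\yb+z$ such that $z\in\ker(L)$ and $\|z-Pv\|\le s(v)$ for some $v\in V_\yb$. Taking the farthest point from $Pg$ in each of these balls gives \eqref{lwce}.

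Consequently, an error of at most $r$ is achievable if and only if $r\ge s$ on $V_\yb$ and the balls of $\ker(L)$ with centers $Pv$ and radii $r-s(v)$ intersect. By Lemma~\ref{balls}(a), they intersect precisely when
\[
\Var_p(Pv)\le(r-\E_ps)^2+\Var_p(s)\qquad\mbox{for all }p .
\]
The two conditions together say that $r$ is at least the supremum in \eqref{rad}. The minimizers $p_T$ exist by compactness. Lemma~\ref{balls}(b), with radii $r^\star-s(v)$, gives
\[
\|P(v-f_{p_T}(\yb))\|+s(v)\le(1+1/T)r^\star,\qquad v\in V_\yb,
\]
hence \eqref{locT}. By Lemma~\ref{balls}(c), the predictors converge, and their limit has error at most $r^\star$.

For sharpness, take $\Hc=\R^{T+1}\times\R^{T+1}$ and $L(x,z)=x$. Let $e\in\R^{T+1}$ be a unit vector and let $\omega_0,\ldots,\omega_T\perp e$ be unit vectors with pairwise inner products $-1/T$. For $M>0$, put
\begin{gather}
x_j:=\omega_j+Me,\qquad V:=\bigcup_{j=0}^T\R\,(x_j,\kappa x_j),\label{ex}\\
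\yb:=(M+1/M)e,\qquad \epsilon_M:=(1+M^{-2})^{1/2}.\nonumber
\end{gather}
All differences of hypotheses have the form $(x,\kappa x)$, so the indicator is $\sqrt{1+\kappa^2}$. Since $\yb-x_j$ is orthogonal to $x_j$ and has norm $\epsilon_M$, the consistent elements for $\epsilon=\epsilon_M$ are just the $T+1$ points $(\yb,\kappa x_j)$. They lie at distance $\kappa$ from $(\yb,\kappa Me)$, so $r^\star\le\kappa$.

The unit vector $n_i$ in the direction of $\omega_i+e/(TM)$ is orthogonal to $x_j$ for $j\ne i$, and
\[
\langle n_i,x_i\rangle=\theta_M:=\frac{1+1/T}{\sqrt{1+(TM)^{-2}}}.
\]
A $T$-term predictor misses one of the $T+1$ lines, say the $i$th. It is then orthogonal to $(0,n_i)$, so its distance to $(\yb,\kappa x_i)$ is at least $\kappa\theta_M$. It remains to let $M\to\infty$.
\end{proof}

\subsection{An optimal map for all approximation parameters.}
The predictors of Theorem~\ref{local} depend on $\epsilon$, which is rarely known. Theorem~\ref{convex} will show that exact local optimality can force this dependence. Global optimality does not. For $T\in\{1,2,\ldots,\infty\}$ and an ensemble $p$ on $V$, consider
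\begin{equation}\label{J}
J_T(p):=\E_p\|\yb-Lv\|_*^2-\frac{\Var_p(Pv)}{(1+1/T)\kappa^2},
\end{equation}
the last term being dropped if $\kappa=0$. For finite $T$, define
\[
R_T(\yb):=f_{p_T}(\yb),
\]
where $p_T$ now denotes any minimizer of $J_T$ among ensembles with at most $T$ members. We also write
\[
\kappa_T:=(1+1/T)\kappa,\qquad \mu_T:=\sqrt{1+\kappa_T^2},
\]
so that $\mu_\infty=\mu$, and we set $\delta(\yb)^2:=\inf_pJ_\infty(p)$.

\begin{theorem}\label{main}
The minimizers $p_T$ exist, $\delta(\yb)^2$ is nonnegative, and $R_T$ converges pointwise to a map $R_\infty$. Moreover:
\begin{enumerate}
\item[(i)] For all $f\in\Hc$, with $\yb=Lf$,
\begin{align}
\|f-R_T(\yb)\|&\le\mu_T\dist(f,V),\label{ubT}\\
\|f-R_\infty(\yb)\|&\le\mu\big[\dist(f,V)^2-\delta(\yb)^2\big]^{1/2}.\label{ubinf}
\end{align}
\item[(ii)] No map $R$ satisfies $\|f-R(Lf)\|\le C\dist(f,V)$ for all $f$ with a constant $C<\mu$. If $V$ is a cone, then for every $\epsilon>0$,
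\[
\min_R{\rm err}^{\rm glo}(R)={\rm err}^{\rm glo}(R_\infty)=\mu\epsilon .
\]
\item[(iii)] For any finite $T$, any $\mu>1$, and any $C<\mu_T$, there are $\Hc$, $L$, and a cone $V$ with indicator $\mu$ for which every map returning $T$-term predictors has global worst-case error larger than $C\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa=0$, then $P$ is constant on $V$, all ensembles give the same predictor, and $\delta(\yb)=\min_{v\in V}\|\yb-Lv\|_*$. The error equals $\|P(f-v)\|$ for any $v\in V$, so the opening claims and (i) follow from \eqref{split}. We now prove them for $\kappa>0$.

Apply Lemma~\ref{balls} to the balls indexed by $v\in V$, with centers $Pv$ and radii $\kappa\|\yb-Lv\|_*$. By \eqref{lip} and \eqref{var},
\begin{equation}\label{varlip}
\Var_p(Pv)\le\kappa^2\Var_p(L^\dagger Lv)\le\kappa^2\,\E_p\|\yb-Lv\|_*^2 .
\end{equation}
Thus $\psi=\kappa^2\delta(\yb)^2\ge0$. Note also that $\Psi_T=(1+1/T)\kappa^2J_T$.

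To see that minimizers exist, write $\Psi_T(p)=\E_p\varphi+\|\E_p(Pv)\|^2$ as in \eqref{quad}. By \eqref{lip}, $\|Pv\|-\kappa\|\yb-Lv\|_*$ is bounded above on $V$. For finite $T$, this gives $\varphi(v)\ge c\|\yb-Lv\|_*^2-c'$ with $c>0$. Take a minimizing sequence with points $v_1,\ldots,v_T$ and weights $b_1,\ldots,b_T\ge0$. After extraction, the weights converge, and each $v_j$ either converges in $V$ or satisfies $\|\yb-Lv_j\|_*\to\infty$. In the second case, $b_j\|\yb-Lv_j\|_*^2$ stays bounded. Hence $b_j\to0$ and $b_jPv_j\to0$, while eventually $b_j\varphi(v_j)\ge0$. The limits of the convergent points, with their limiting weights, therefore form a minimizer. Lemma~\ref{balls}(c) now shows that $R_T(\yb)\to L^\dagger\yb+z^\star$.

For (i), write $f=v+h$ with $v\in V$ and $\|h\|=\dist(f,V)$. Then $\yb-Lv=Lh$ and
\[
f-R_T(\yb)=Ph+P(v-R_T(\yb)).
\]
Lemma~\ref{balls}(b), the Cauchy--Schwarz inequality, and \eqref{split} give
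\[
\|f-R_T(\yb)\|\le\|Ph\|+\kappa_T\|Lh\|_*\le\mu_T\|h\| .
\]
Likewise, \eqref{zstar} gives
\begin{align*}
\|f-R_\infty(\yb)\|&\le\|Ph\|+\kappa\big[\|Lh\|_*^2-\delta(\yb)^2\big]^{1/2}\\
&\le\mu\big[\|h\|^2-\delta(\yb)^2\big]^{1/2}.
\end{align*}

For (ii), the case $\mu=1$ is settled by the two elements $v\pm\epsilon n$, with $v\in V$ and $n$ a unit vector of $\ker(L)$. In general, distinct $v,v'\in V$ satisfy
\[
(v-v')/2=\alpha(w+\kappa'n)
\]
for some $\alpha>0$, $\kappa'\ge0$, and unit vectors $w\perp\ker(L)$ and $n\in\ker(L)$. The supremum of the possible values of $\kappa'$ is $\kappa$. Put $\mu':=\sqrt{1+\kappa'^2}$ and
\[
h:=\frac{\epsilon}{\mu'}(n-\kappa'w),\qquad f:=v+h,\qquad f':=v'-h .
\]
Then $\|h\|=\epsilon$, so $f,f'\in\K$. If $\alpha=\eta+\epsilon\kappa'/\mu'$, a direct calculation gives
\begin{equation}\label{pair}
(f-f')/2=\eta w+(\mu'\epsilon+\kappa'\eta)n .
\end{equation}
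When $\eta=0$, we have $Lf=Lf'$, so every map errs by at least $\mu'\epsilon$ on one of $f,f'$. For $\kappa'>0$, we can arrange $\eta=0$ by choosing $\epsilon$, which shows that $C\ge\mu'$. If $V$ is a cone, we can arrange it for any prescribed $\epsilon$ by rescaling $v$ and $v'$. Letting $\kappa'\to\kappa$ proves (ii).

For (iii), return to the example \eqref{ex}. Let $t:=\epsilon_M^2/(\kappa\theta_M)$ and $f_i:=(\yb,\kappa x_i+tn_i)$. All the $f_i$ have data $\yb$ and lie within $\epsilon:=(\epsilon_M^2+t^2)^{1/2}$ of $V$. A $T$-term predictor is orthogonal to some $(0,n_i)$, so its distance to $f_i$ is at least
\[
\kappa\theta_M+t=\big[1+\kappa^2\theta_M^2/\epsilon_M^2\big]^{1/2}\epsilon .
\]
The factor in front of $\epsilon$ tends to $\mu_T$ as $M\to\infty$. Other values of $\epsilon$ are reached by rescaling the $f_i$.
\end{proof}

{\bf Remark.} If $\mu=\infty$, then either two hypotheses share the same data or $\kappa'$ above is unbounded. In both cases no finite $C$ exists and, for a cone, every map has infinite global error. We also note that the proof of (i) uses $\kappa$ only through \eqref{lip}, so any upper estimate of $\mu$ may replace $\mu$ both in the construction and in the bounds.

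\section{Relation to Supervised Learning}

We now compare the maps $R_T$ with some familiar procedures.

\subsection{Empirical risk minimizations.}
For $T=1$, the variance in \eqref{J} vanishes, so that
\begin{equation}\label{erm}
R_1(\yb)=\hat v+L^\dagger(\yb-L\hat v),\qquad \hat v\in\operatorname*{argmin}_{v\in V}\|\yb-Lv\|_* .
\end{equation}
This is a least-squares fit followed by ridgeless regression on the residual. By Theorem~\ref{main}, its sharp constant over all classes is $\sqrt{4\mu^2-3}$. For convex classes, it already achieves the constant $\mu$.

\begin{theorem}\label{convex}
If $V$ is convex, then $R_T=R_1$ for all $T\le\infty$ and $\delta(\yb)=\|\yb-L\hat v\|_*$. For all $\epsilon>0$ and $\yb\in L(\K)$,
\[
{\rm err}^{\rm loc}(\yb,R_1(\yb))\le\frac{2\mu}{\mu+1}\,r^\star .
\]
For each $\mu$, there is a convex cone for which no map independent of $\epsilon$ achieves a smaller factor.
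\end{theorem}

\begin{proof}
The minimizer $\hat v$ is unique, since $L(V)$ is convex and $L$ is injective on $V$. For an ensemble $p$ with mean $\bar v\in V$, the first inequality in \eqref{varlip} gives
\[
J_T(p)\ge\|\yb-L\bar v\|_*^2\ge\|\yb-L\hat v\|_*^2=J_T([\hat v]).
\]
Every minimizer therefore has mean $\hat v$, which proves the first assertions.

Let $E:={\rm err}^{\rm loc}(\yb,R_1(\yb))$. By \eqref{ubinf}, $E\le\mu\,s(\hat v)$. The consistent set contains $R_1(\yb)+z$ for all $z\in\ker(L)$ with $\|z\|\le s(\hat v)$. Its diameter is thus at least $E+s(\hat v)$, whence $2r^\star\ge(1+1/\mu)E$.

Finally, take $\Hc=\R^2$, $L(x,z)=x$, and $V=\{(t,\kappa t):t\ge0\}$. At $\yb=0$, the consistent set is $\{0\}\times[-\epsilon,\mu\epsilon]$, so $r^\star=(\mu+1)\epsilon/2$. A map achieving a fixed finite factor for all $\epsilon$ must return $0$, as seen by letting $\epsilon\to0$. Its error is then $\mu\epsilon$.
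\end{proof}

If $V$ is a subspace and $\Cb$ is the matrix of observations of one of its bases, then $\hat v$ has coordinates $(\Cb^\top\Gb^{-1}\Cb)^{-1}\Cb^\top\Gb^{-1}\yb$. So \eqref{erm} is the formula of \cite[Theorem 2]{flsw}, and \eqref{ubinf} returns the minimal local error $\mu[\epsilon^2-\delta(\yb)^2]^{1/2}$ found in \cite{binev}.

\subsection{Ensemble methods.}
The objective \eqref{J} is an average training loss minus a reward for disagreement. Objectives of this kind are used in negative correlation learning \cite{liuyao} and go back to the ambiguity decomposition of \cite{krogh}. Theorem~\ref{main} prescribes a version with a sharp worst-case guarantee: disagreement is measured in $\ker(L)$ and receives the weight $T/((T+1)(\mu^2-1))$. The benefit of leaving a nonconvex class has a well-known statistical counterpart in model aggregation \cite{audibert}.

\subsection{Sparse models.}
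Let $V$ consist of the $s$-sparse vectors of $\ell_2^N$, with $s\ge1$ and $m<N$. The squared norms of the projections of the canonical basis onto $\ker(L)^\perp$ sum to $m$, so $\mu\ge\sqrt{N/m}$, as in \cite{cdd}. On the other hand, if $0<\gamma<1$ and $m\ge C_\gamma s\log(eN/s)$, some orthogonal projector $\Pi$ of rank $m$ satisfies $\|\Pi x\|^2\ge(1-\gamma)(m/N)\|x\|^2$ for all $2s$-sparse $x$ \cite{bddw}. By Theorem~\ref{main}, the best $\ell_2$-instance-optimality constant over all linear encoders and all decoders is therefore $(1+o(1))\sqrt{N/m}$ whenever $s\log(eN/s)=o(m)$.

\section{Using the Optimal Map}

\subsection{Reproducing kernel Hilbert spaces.}
For point evaluations at $\xb_1,\ldots,\xb_m$ in a space with kernel $K$, one has $\Gb_{i,i'}=K(\xb_i,\xb_{i'})$ and $\Cb_{i,j}=v_j(\xb_i)$. With $\Db:=[\langle v_j,v_{j'}\rangle]_{j,j'}-\Cb^\top\Gb^{-1}\Cb$, the ingredients of \eqref{J} are
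\[
\|\yb\|_*^2=\yb^\top\Gb^{-1}\yb,\quad \Var_p(Pv)=\sum_jb_j\Db_{j,j}-\bb^\top\Db\bb .
\]
Only finite matrices are involved. Like least squares over $V$, the minimization of $J_T$ is in general a nonconvex problem, and we make no claim about its complexity.

\subsection{Unions of subspaces.}
Suppose that $V$ is a finite union of ranges of linear maps $B_l:\R^{n_l}\to\Hc$ and that $\kappa>0$. By Lemma~\ref{balls}(c), $R_\infty(\yb)=L^\dagger\yb+z^\star$, where $z^\star$ minimizes $\sup_{v\in V}(\|Pv-z\|^2-\kappa^2\|\yb-Lv\|_*^2)$. Expanding the squares, we find $z^\star$ by minimizing $\|z\|^2+c$ over $c\in\R$ and $z\in P(\vspan(V))$ subject to
\[
\begin{bmatrix}
B_l^*(\kappa^2L^\dagger L-P)B_l & B_l^*(z-\kappa^2L^\dagger\yb)\\
(z-\kappa^2L^\dagger\yb)^*B_l & c+\kappa^2\|\yb\|_*^2
\end{bmatrix}\succeq0
\]
for all $l$. This is a finite semidefinite program, whatever the dimension of $\Hc$.

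\subsection{Inaccurate data.}
The same maps can be applied to $\yb=Lf+\eb$. For subspaces and orthonormal observations, the optimality below is contained in \cite{fl1}.

\begin{theorem}\label{noise}
For all $T\le\infty$, $f\in\K$, and $\|\eb\|_*\le\eta$,
\[
\|f-R_T(Lf+\eb)\|^2\le\eta^2+(\mu_T\epsilon+\kappa_T\eta)^2 .
\]
If $V\ne\{0\}$ is a cone, then no map has a smaller worst-case error over these $f$ and $\eb$ than the bound for $T=\infty$, whatever $\epsilon>0$ and $\eta>0$.
\end{theorem}

\begin{proof}
Write $f=v+h$ with $v\in V$ and $\|h\|\le\epsilon$. The component of the error in $\ker(L)^\perp$ is $-L^\dagger\eb$. As in the proof of Theorem~\ref{main}(i), its component in $\ker(L)$ has norm at most
\[
\|Ph\|+\kappa_T\|Lh+\eb\|_*\le\mu_T\epsilon+\kappa_T\eta .
\]
For the lower bound, rescale $v$ and $v'$ so that \eqref{pair} holds with the given $\epsilon$ and $\eta$. Then $Lf-\eta Lw=Lf'+\eta Lw$ and $\|Lw\|_*=1$. Every map thus errs by at least $\|f-f'\|/2$ on one of $f,f'$, and we let $\kappa'\to\kappa$.
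\end{proof}

\section{Conclusion}

The optimal recovery formula for linear hypothesis classes extends to nonlinear ones once the fitted hypothesis is replaced by an ensemble. For cones, the minimal global error keeps its value $\mu\epsilon$, and one map attains it for all $\epsilon$. The loss incurred by using only $T$ hypotheses was determined exactly, both locally and globally. Several questions remain:
\begin{enumerate}
\item[(i)] identifying further classes for which $J_T$ can be minimized efficiently;
\item[(ii)] estimating $\mu$ for neural networks observed through point values;
\item[(iii)] finding the minimal global error at a fixed $\epsilon$ for classes that are not cones.
\end{enumerate}

\section*{Appendix}

We now estimate $Qf$, where $Q$ is a bounded linear map into a Hilbert space, under a broader error model. Let $V\subseteq\Hc$ and $O\subseteq\R^m$ be arbitrary nonempty cones. For $k\ge1$ and matrices $S_2,\ldots,S_k$ with $m$ rows, let
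\[
\mathcal E:=\Big\{\sum_{j=2}^kS_j\xi_j:\ \|\xi_j\|_2\le1\mbox{ for all }j\Big\},
\]
so that $\mathcal E=\{0\}$ when $k=1$. We assume that $f=v+\epsilon\xi_1$ with $v\in V$ and $\|\xi_1\|\le1$, and that
\begin{equation}\label{gen}
\yb=Lf+\ob+\eb,\qquad \ob\in O,\quad \eb\in\mathcal E .
\end{equation}
The cone $O$ models gross errors. Let $E^\star$ be the infimum, over all maps $R$, of the supremum of $\|Qf-R(\yb)\|$ over all such $f$ and $\yb$. We compare it with
\begin{multline*}
\rho:=\sup\{\|Q(d+h)\|:\ d\in V-V,\ \|h\|\le\epsilon,\\
L(d+h)\in O-O+\mathcal E\}.
\end{multline*}
For a subspace $V$, with $O=\{0\}$ and $k\le2$, it is known that $E^\star=\rho$ \cite{mm,fl2}. In general, Jung's inequality gives $E^\star\le\sqrt2\,\rho$.

\begin{theorem}\label{general}
One has
\[
\rho\le E^\star\le\sqrt{2-2^{1-k}}\;\rho .
\]
In particular, $E^\star=\rho$ when $k=1$. For each $k\ge2$, the constant is sharp, already when $Q$ is the identity, $O=\{0\}$, and $V$ is a finite union of lines. For $k=2$, the set $\mathcal E$ may moreover be the Euclidean unit ball.
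\end{theorem}

\begin{proof}
Suppose that $d=v-v'$ and $h$ are admissible for $\rho$, say $L(d+h)=\ob'-\ob-\eb$. The elements $f=2v+h$ and $f'=2v'-h$ satisfy
\[
Lf+2\ob+\eb=Lf'+2\ob'-\eb .
\]
Hence $E^\star\ge\|Q(f-f')\|/2=\|Q(d+h)\|$, which gives $E^\star\ge\rho$.

For the upper bound, let $\rho<\infty$ and fix attainable data $\yb$. Consider the set $I$ of all tuples $(v,\ob,\xi_1,\ldots,\xi_k)$ for which \eqref{gen} holds. Given two of them and $t>\max_j\|\xi_j-\xi_j'\|$, the cone property makes $(f-f')/t$ admissible for $\rho$. Therefore
\[
\|Q(f-f')\|^2\le\rho^2\max_j\|\xi_j-\xi_j'\|^2 .
\]
The numbers $\beta_j:=(1+\langle\xi_j,\xi_j'\rangle)/2$ lie in $[0,1]$, so
\[
\|\xi_j-\xi_j'\|^2\le4(1-\beta_j)\le4(1-\beta_1\cdots\beta_k).
\]
If the two tuples are drawn independently from an ensemble $p$ on $I$, expanding the product gives
\[
\E(\beta_1\cdots\beta_k)=2^{-k}\sum_{A\subseteq[1:k]}\Big\|\E_p\bigotimes_{j\in A}\xi_j\Big\|^2\ge2^{-k},
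\]
since the empty set contributes $1$ to the sum. By \eqref{var}, $\Var_p(Qf)\le(2-2^{1-k})\rho^2$. Lemma~\ref{balls}(a) provides a point within $\sqrt{2-2^{1-k}}\,\rho$ of every consistent $Qf$, and we take it as $R(\yb)$.

For sharpness, let $k\ge2$, $M\ge3$, $\Lambda>0$, $\epsilon=1$, and $\Hc=\R^{k+1}\times\R^{2^k}$. Define
\begin{gather*}
L(x,z):=(x_0,Mx_1,x_2/M,\ldots,x_k/M),\\
\mathcal E:=\{\eb:\ e_0^2+e_1^2+e_2^2\le1,\ |e_j|\le1\mbox{ for }3\le j\le k\}.
\end{gather*}
This set is a sum of $k-1$ ellipsoids, as required. Index an orthonormal basis $(z_\sigma)$ of $\R^{2^k}$ by $\sigma\in\{\pm1\}^k$. Let $V$ be the union of the lines $\R v_\sigma$, where $v_\sigma$ has second component $\Lambda z_\sigma$ and satisfies
\[
Lv_\sigma=(M,M\sigma_1,\sigma_2,\ldots,\sigma_k).
\]
Subtracting $\sigma_1$ from the coordinate $x_1$ of $v_\sigma$ yields an element consistent with $\yb=(M,0,\ldots,0)$, the noise being $-(0,0,\sigma_2,\ldots,\sigma_k)$. The uniform ensemble on these $2^k$ elements has variance at least $\Lambda^2(1-2^{-k})$. Hence $E^\star\ge\Lambda\sqrt{1-2^{-k}}$.

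Now let $d=tv_\sigma-t'v_{\sigma'}$ be admissible for $\rho$. Coordinate $0$ of $Ld$ gives $|t-t'|\le2/M$. If $\sigma\ne\sigma'$, a coordinate where they differ gives $|t+t'|\le1+1/M$, so that
\[
t^2+t'^2\le\gamma_M^2:=\tfrac12\big[(1+1/M)^2+4/M^2\big].
\]
If $\sigma=\sigma'$, then $d=(t-t')v_\sigma$ with $|t-t'|\le2/M\le\gamma_M$. It follows that $\rho\le\Lambda\gamma_M+c_M$, where $c_M$ does not depend on $\Lambda$. Letting $\Lambda\to\infty$ and then $M\to\infty$, the resulting lower bound on $E^\star/\rho$ tends to $\sqrt{2-2^{1-k}}$.
\end{proof}

As an illustration, suppose that up to $s<m/2$ of the observations are arbitrarily wrong, at unknown positions, while the others are exact. Then $k=1$ and $O-O$ consists of the $2s$-sparse vectors. Let $V$ be a closed cone, and let $\mu(A)$, assumed finite, be the indicator \eqref{mu} for the observations indexed by a set $A$ of size $m-2s$. For full recovery, $\rho$ is the largest of the corresponding noiseless quantities. Theorems~\ref{main} and~\ref{general} therefore give
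\[
E^\star=\epsilon\max_{|A|=m-2s}\mu(A).
\]

\end{document}
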